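# How Closely Can a U-Calibrated Forecaster Follow the Leader?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A U-calibrated forecaster has low regret for every bounded proper loss. Frongillo, Luo, Mehta and Schneider showed that this robustness is almost free for smooth losses. Their forecaster has $\tilde O(\sqrt T)$ regret in general, and for smooth losses it stays within a constant of Follow-the-Leader (FTL) on every sequence. For one known loss, such a guarantee needs no smoothness.

We show how far it extends to unknown losses. With $K\ge4$ outcomes, every forecaster with sublinear regret suffers the full minimax regret $\Omega(\sqrt{KT})$ on an instance where FTL has *zero* regret. With $K\ge3$, every forecaster with $\tilde O(\sqrt T)$ regret loses $\tilde\Omega(T^{(1-\alpha)/2})$ to FTL on some $\alpha$-Hölder loss, for each $\alpha<1$, and this exponent is optimal. Both restrictions are needed: we give forecasters that stay within a constant of FTL for all bounded proper losses when $K=2$, and for all proper losses with a Hölder gradient for any fixed $K$.

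## 1 Introduction

A forecasting service publishes distributions $P_1,\dots,P_T\in\Delta_K$ for outcomes $y_1,\dots,y_T\in\{e_1,\dots,e_K\}$. Each user scores them with a proper loss $\ell$ that the service does not know. U-calibration (Kleinberg et al., 2023) asks that
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\mathbb E\,\ell(P_t,y_t)-\min_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t)$$
be small for all bounded proper $\ell$. The minimax rate is $\Theta(\sqrt{KT})$ (Luo et al., 2024).

A user can also ignore the service and act on the empirical frequency $\bar p_{t-1}$. This is FTL, which fails in the worst case but is excellent on many sequences. The cost of using the service instead is the *excess loss*
$$\mathrm{Exc}_\ell=\sum_{t=1}^T\big(\mathbb E\,\ell(P_t,y_t)-\ell(\bar p_{t-1},y_t)\big).$$

Frongillo et al. (2026a, Section 4) obtain their fast rates by bounding this quantity. Their forecaster has regret $\tilde O(K^{5/4}\sqrt T)$ for all bounded proper losses. Its excess is $O(\beta K^{3/2})$, independently of $T$, for losses that are $\beta$-smooth relative to the log-barrier.

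It is not evident that smoothness should matter here. For any *known* bounded loss, one can have constant excess by adding $O(\sqrt{T\log T})$ to the worst-case regret (Sani et al., 2014). So we ask: *for which losses can a single U-calibrated forecaster keep up with the leader?*

### 1.1 Our Contributions

Let $\mathcal L$ be the proper losses with values in $[-1,1]$. Our lower bounds assume a regret guarantee for only one of them, a bet on outcome 1 against outcome 2:
$$\ell^\circ(p,y)=-\operatorname{sgn}(z(p))\,z(y),\qquad z(p)=p_1-p_2,\qquad \operatorname{sgn}0=0.$$

**Theorem 1.** *Let $K\ge4$ and $T\ge3K$. Suppose a forecaster has $\mathrm{Reg}_{\ell^\circ}\le T/10$ on every sequence. Then there are a loss $\ell\in\mathcal L$ and a sequence on which FTL has regret $0$ and the forecaster has regret at least $\sqrt{KT}/31$. The loss can be made continuous and strictly proper if FTL is allowed an arbitrarily small positive regret.*

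So restricting attention to instances on which FTL is perfect does not improve the minimax rate, in either $K$ or $T$.

The next result quantifies the role of smoothness. Let $\mathcal H_\alpha\subseteq\mathcal L$ be the $\alpha$-Hölder losses (Section 2), with $\mathcal H_0=\mathcal L$. Let $\mathrm{Exc}(\mathcal H_\alpha)$ be the supremum of $\mathrm{Exc}_\ell$ over $\ell\in\mathcal H_\alpha$ and all sequences.

**Theorem 2.** *There are absolute constants $c,T_0>0$ for which the following holds. Let $T\ge T_0$, $\alpha\in[0,1]$ and $\sqrt T\le R\le cT$. If a forecaster has $\mathrm{Reg}_{\ell^\circ}\le R$ on every sequence, then*
$$\mathrm{Exc}(\mathcal H_\alpha)\ \ge\ \begin{cases}c\,T^{(1-\alpha)/2}\,\big(\sqrt T/R\big)^{2(1+\alpha)/3}&\text{if }K\ge3,\\[2pt] c\,T^{(1-\alpha)/2}&\text{if }K\ge5.\end{cases}$$

In particular, with three outcomes any sublinear regret guarantee already costs $\Omega(T^{1/6})$ in excess. There is no such obstruction with two outcomes, or with $\alpha>1$.

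**Theorem 3.** *Let $T\ge4K$.*

*(a) For $K=2$, a polynomial-time forecaster has $\mathrm{Reg}_\ell=O(\sqrt T\log T)$ and $\mathrm{Exc}_\ell\le1$ for all $\ell\in\mathcal L$.*

*(b) For every $K$, a forecaster has $\mathrm{Reg}_\ell=O(\sqrt{KT}\log T)$ for all $\ell\in\mathcal L$, and $\mathrm{Exc}(\mathcal H_\alpha)=O(K/(\alpha-1))$ for all $\alpha\in(1,2]$.*

FTL has nonnegative regret, so $\mathrm{Exc}_\ell\le\mathrm{Reg}_\ell$. Frongillo et al. (2026b, Proposition 1.13) give one forecaster whose regret on $\mathcal H_\alpha$ is $O_\alpha((KT)^{(1-\alpha)/2}+K)$ for $\alpha<1$ and $O(\log T+K)$ for $\alpha=1$. For fixed $K$ and $\alpha$, the best excess compatible with $\tilde O(\sqrt T)$ regret on $\mathcal L$ is therefore as follows.

| | $0\le\alpha<1$ | $\alpha=1$ | $1<\alpha\le2$ |
|---|---|---|---|
| $K=2$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $K=3,4$ | $\tilde\Theta(T^{(1-\alpha)/2})$ | $O(\log T)$ | $O(1)$ |
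| $K\ge5$ | $\Theta(T^{(1-\alpha)/2})$ | $O(\log T)$ | $O(1)$ |

The lower bounds rest on two ideas.

- We let one direction of the simplex oscillate, so that $\ell^\circ$ forces the forecaster away from the leader. The other directions perform a random walk. A second user turns each forced deviation into a bet on that walk, and we choose this user so that the bets lose.
- For a Hölder loss, the forecaster might pay for these bets with gains made elsewhere. We show that its own excess guarantee, applied to many narrow auxiliary losses, rules out such gains.

### 1.2 Related Work

**Simultaneous regret.** Dewasurendra (2026) obtained the optimal dependence on $K$ for bounded and smooth losses together. Frongillo et al. (2026b) matched the minimax regret of every proper loss within a factor $O(K\log T)$. These works compare worst cases over sequences, whereas excess loss is a comparison on each sequence. We know of no earlier lower bound on excess loss that comes from not knowing the loss.

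**Competing with the leader.** For a known loss, FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024) have regret at most a constant times the smaller of FTL's regret and a worst-case bound, plus a constant. Banerjee et al. achieve the factor $e/(e-1)$ and prove a lower bound of $1.43$. By Theorem 1, the best factor for an unknown loss is $\Theta(\sqrt{KT})$ when $K\ge4$. The additive guarantee of Sani et al. (2014) builds on Even-Dar et al. (2008). Our binary forecaster borrows their idea of starting with a tiny stake against the baseline.

**Omniprediction.** Liu et al. (2026) also choose Lipschitz proper losses after the outcomes, to prove an $\Omega(T^{1/3})$ lower bound against benchmarks that use contexts. We have no contexts, and our baseline is a fixed function of past outcomes.

## 2 Setting and Preliminaries

Let $\bar p_t=\frac1t\sum_{s\le t}y_s$, with $\bar p_0$ uniform. The forecaster may know $T$, and the adversary is oblivious. The law of $P_t$ is thus a function of $y_1,\dots,y_{t-1}$, and $\mathbb E_P$ denotes expectation under that law.

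Our proofs draw the sequence at random, using these laws but never the realized forecasts. The hard sequence and loss are therefore fixed before the forecaster tosses any coins. In the lower bounds, $\mathbb E$ averages over sequences and $\mathbb E_{t-1}$ conditions on $y_1,\dots,y_{t-1}$. The letters $c,C$ denote positive absolute constants. We put
$$Z_t=\sum_{s\le t}z(y_s),\qquad \pi_t=\Pr\nolimits_P\big[\operatorname{sgn}z(P_t)\ne\operatorname{sgn}Z_{t-1}\big].$$

**Proper losses.** A loss is proper if $\mathbb E_{y\sim q}\ell(p,y)$ is minimized at $p=q$, for every $q$. For a differentiable $G$ on $\mathbb R^K$, let
$$\ell_G(p,y)=-G(p)-\langle\nabla G(p),y-p\rangle .$$
This loss is (strictly) proper if $G$ is (strictly) convex (Gneiting and Raftery, 2007). Let $\mathcal E_t(G)$ be its excess over the first $t$ rounds. This is linear in $G$, and we use it for nonconvex $G$ too. The Huber function $\Psi_b(x)$ equals $x^2/2$ for $|x|\le b$ and $b|x|-b^2/2$ otherwise. It satisfies $0\le x\Psi_b'(x)-\Psi_b(x)\le b^2/2$.

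**Hölder proper losses.** For $\alpha\in[0,1]$, the class $\mathcal H_\alpha$ consists of the $\ell\in\mathcal L$ with $|\ell(p,y)-\ell(q,y)|\le2\|p-q\|_1^\alpha$. For $\alpha\in(1,2]$, it consists of the differentiable $\ell\in\mathcal H_1$ with $\|\nabla\ell(p,y)-\nabla\ell(q,y)\|_\infty\le2\|p-q\|_1^{\alpha-1}$.

**Lemma 4.** *Let $\alpha\in[0,1]$ and $b\in(0,1]$. Let $G$ be convex, with $\|\nabla G\|_\infty\le\Lambda$ and $\|\nabla G(p)-\nabla G(q)\|_\infty\le(\Lambda/b)\|p-q\|_1$. Then $\mathcal E_t(G)\le4\Lambda b^{-\alpha}\,\mathrm{Exc}(\mathcal H_\alpha)$ for every sequence and every $t\le T$.*

*Proof.* Add a constant so that $G(e_1)=0$. On the simplex, $|\ell_G|\le4\Lambda$ and $\ell_G$ is $(3\Lambda/b)$-Lipschitz. Hence $|\ell_G(p,y)-\ell_G(q,y)|\le8\Lambda(\|p-q\|_1/b)^\alpha$, and $b^\alpha\ell_G/(4\Lambda)\in\mathcal H_\alpha$. This proves the case $t=T$.

If $y_{t+1}\sim\bar p_t$, the next increment of the excess has nonnegative mean by properness. So every prefix extends to length $T$ without decreasing the excess. ∎

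## 3 Warm-up with bounded losses

We prove Theorem 1. Let $m=\lfloor K/2\rfloor-1\ge K/5$. For $i\le m$, *pair $i$* consists of outcomes $2i+1$ and $2i+2$. Put $x_i(p)=p_{2i+1}-p_{2i+2}$ and $X_{i,t}=\sum_{s\le t}x_i(y_s)$.

**The sequence.** Choose $y_t$ by the following rules, which keep $Z_t\in\{-1,0,1\}$.

1. If $Z_{t-1}=0$, choose $y_t\in\{e_1,e_2\}$ with $\mathbb E_P\ell^\circ(P_t,y_t)\ge0$.
2. If $Z_{t-1}\neq0$ and $\pi_t<1/4$, choose $y_t\in\{e_1,e_2\}$ with $z(y_t)=-Z_{t-1}$.
3. Otherwise $t$ is a *coin round*. Take the next pair $i$ in cyclic order, draw a fair sign $\xi_t$, and choose the outcome with $x_i(y_t)=\xi_t$.

Under $\ell^\circ$, rule 2 costs the forecaster at least $1/2$ and the other rules cost at least $0$. The best fixed prediction has total loss at most $0$. So rule 2 is used at most $T/5$ times, and rule 1 at most $T/5+1$ times. Every resulting sequence has at least $T/2$ coin rounds.

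Each pair thus receives at least $n=\lfloor T/(2m)\rfloor\ge T/(4m)$ signs. A sum of $n$ fair signs has mean absolute value at least $\sqrt{n/3}$. By optional stopping, $\mathbb E|X_{i,T}|\ge\sqrt{n/3}$.

Call a coin round $t$ of pair $i$ a *tie* if $X_{i,t-1}=0$, and let $N$ be the total number of ties. The sum $\sum_i|X_{i,t}|$ increases by one at a tie and has mean-zero increments otherwise. Therefore
$$\mathbb EN=\sum_i\mathbb E|X_{i,T}|\ge\sqrt{KT/60}.\tag{1}$$

**The loss.** In a coin round, $z_t:=z(\bar p_{t-1})=\pm1/(t-1)$. These numbers are more than $T^{-2}$ from each other and from zero, so the leader's forecast identifies the round. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$, with $\chi(0)=1$. Given the whole sequence, define
$$f_i(p)=\sum_{\text{ties }t\text{ of pair }i}\xi_t\,\chi\big(T^2(z(p)-z_t)\big),\qquad s_i(p)=\begin{cases}\operatorname{sgn}x_i(p)&x_i(p)\ne0,\\ f_i(p)&x_i(p)=0,\end{cases}$$
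and let $\ell(p,y)=-\sum_is_i(p)x_i(y)$.

Since $|s_i|\le1$, we have $|\ell|\le1$. Also $\mathbb E_{y\sim q}\ell(p,y)\ge-\sum_i|x_i(q)|$, with equality at $p=q$. So $\ell\in\mathcal L$, and the best fixed prediction has total loss $-\sum_i|X_{i,T}|$.

**The two regrets.** At a tie of pair $i$ we have $s_i(\bar p_{t-1})=\xi_t$. Hence FTL's loss in every round is $-\sum_i(|X_{i,t}|-|X_{i,t-1}|)$, and its regret is zero.

The forecaster has zero loss outside coin rounds. In a coin round $t$ of pair $i$, its expected loss is
$$-\xi_t\,\mathbb E_P\operatorname{sgn}x_i(P_t)-\sum_{\text{ties }t'\text{ of pair }i}\xi_t\xi_{t'}\,\mathbb E_P\Big[\mathbf 1\{x_i(P_t)=0\}\,\chi\big(T^2(z(P_t)-z_{t'})\big)\Big].$$
Average this over sequences. The first term has mean zero. So does each term with $t'\ne t$: everything in it except the later sign, including whether the term is present, is determined before that sign is drawn.

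The term $t'=t$ is at least $-(1-\pi_t)\ge-3/4$, because its integrand vanishes unless $\operatorname{sgn}z(P_t)=Z_{t-1}$. By (1), the average regret is at least $\mathbb EN/4>\sqrt{KT}/31$. Fix a sequence attaining at least this average, together with its loss.

**Removing the discontinuity.** Choose $B$ so large that $B\|p\|_2^2+\sum_i\theta_if_i(p)$ is 1-strongly convex for all $\theta\in[-1,1]^m$. For $\eta>0$, the function
$$G_\eta(p)=\eta B\|p\|_2^2+\max_{\theta\in[-1,1]^m}\sum_i\Big(\theta_i\big(x_i(p)+\eta f_i(p)\big)-\tfrac\eta2\theta_i^2\Big)$$
is strictly convex and continuously differentiable. The maximizer $\theta_i(p)$ is $x_i(p)/\eta+f_i(p)$ clipped to $[-1,1]$, which tends to $s_i(p)$ as $\eta\to0$. Moreover, $\ell_{G_\eta}(p,y)=-\sum_i\theta_i(p)x_i(y)+O(\eta)$ uniformly in $p$. After division by $1+O(\eta)$, these losses lie in $\mathcal L$ and converge pointwise to $\ell$. Both regrets converge by dominated convergence. ∎

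## 4 Hölder losses

The loss in Section 3 distinguishes forecasts that are $T^{-2}$ apart. A Hölder loss barely does so. To prove Theorem 2, we instead add many small signed bumps to a fixed convex function, as in Assouad's method.

Let $\kappa\le1/2000$ be a small absolute constant, to be fixed last. Until then, $c$ and $C$ do not depend on $\kappa$. Assume that $\sqrt T\le R\le\kappa T$ and that $T$ is large in terms of $\kappa$. Write $X=\mathrm{Exc}(\mathcal H_\alpha)\ge0$.

**The sequence.** We use $d+2$ outcomes, with $d=1$ for the first bound and $d=3$ for the second. Define a linear map $u:\mathbb R^K\to\mathbb R^d$, zero on unused outcomes, as follows.

- For $d=1$: $u(e_1)=u(e_2)=-1$ and $u(e_3)=1$.
- For $d=3$: $u(e_1)=u(e_2)=(-1,-1,-1)$, and $u(e_3),u(e_4),u(e_5)$ are the three permutations of $(1,1,-1)$.

Under the law $\mathbb P$, each $u(y_t)$ is drawn uniformly from these $d+1$ values, independently of the past. Each of its coordinates is a fair sign. If $u(y_t)=u(e_1)$, choose between $e_1$ and $e_2$ so that $z(y_t)$ has mean $-\mu\operatorname{sgn}Z_{t-1}$. Let $S_t=\sum_{s\le t}u(y_s)$. Let $\tau$ be the first time that $\|S_t\|_2\ge20\sqrt T$, or $T$ if there is none.

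**Parameters.** Set
$$\mu=\frac{16R}T,\qquad w=\Big\lfloor\frac T{2000R}\Big\rfloor,\qquad\sigma=\frac wT,\qquad W=\frac{2000}{\sqrt T},$$
$$\begin{aligned}d=1:&\quad r=\kappa T^{5/6}R^{-2/3},&&\delta=r^2T^{-3/2},&&n=r^2,\\ d=3:&\quad r=\sqrt T,&&\delta=1/T,&&n=1.\end{aligned}$$
Finally, let $\rho=\kappa r/T$ and $\Lambda=W/\delta^2$. We have $\sigma\ge1/(4000R)$. Substitution shows that in both cases $n\ge1$, $\delta\le\sigma\le W\le1/6$, $\rho\le W$, and
$$\frac T{\delta\sqrt n}=\frac{\Lambda r}{2000},\qquad T\Big(\frac W\delta+\frac\mu\sigma\Big)\le C\Lambda\big(\delta T+R^2\delta^2\sqrt T\big)\le C\kappa\Lambda r.\tag{2}$$

Call round $t$ *good* if
$$T/100+1\le t\le\tau,\qquad|Z_{t-1}|\ge w,\qquad|S_{t-1,1}|\ge\sqrt T/1000 .$$
This is determined before the round. In a good round, $\|u(\bar p_{t-1})\|_\infty\le W$ and $|z(\bar p_{t-1})|\ge\sigma$. The regret guarantee forces many deviations from the leader in good rounds.

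**Lemma 5 (Forced deviations).** $\mathbb E\sum_{t\text{ good}}\pi_t\ge T/4$.

**The losses.** Let $g_{i,a}(p)=\Psi_\rho(u_i(p)-a)/(2\rho)$, and define the base function
$$G_0(p)=\frac1{\delta^2}\sum_{i=1}^d\int_{-3W}^{3W}g_{i,a}(p)\,da+\Psi_1\big(z(p)/\sigma\big).$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $f$, compactly supported in $(0,1)^d$, with $|\partial_1f|\le1$ everywhere and $\partial_1f=1$ on a set $J$ of positive volume. For a side $\varsigma\in\{\pm1\}$ and a shift $\omega\in[0,1)^d$, define the bumps
$$F_j(p)=\phi\big(\varsigma z(p)/\sigma\big)\,f\big(u(p)/\delta-j-\omega\big).$$
Here $j\in\mathbb Z^d$ ranges over those *cells* $\delta(j+\omega+[0,1)^d)$ that meet $[-W,W]^d$. The bumps have disjoint supports, all inside $\{\|u\|_\infty\le2W\}$.

**Lemma 6 (Base term).** $\mathbb E\,\mathcal E_\tau(G_0)\ge-C\Lambda(\rho^{-\alpha}X+\kappa r)$.

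**Lemma 7 (Fluctuation term).** *For some $(\varsigma,\omega)$, we have $\sum_j\mathbb E|\mathcal E_\tau(F_j)|\ge(c-C\kappa)\Lambda r$.*

Lemmas 5 and 6 are proved in Appendix A, and Lemma 7 in Section 5.

*Proof of Theorem 2.* For signs $\varepsilon_j$, let $G_\varepsilon=G_0+c_1\sum_j\varepsilon_jF_j$. We check convexity in the variables $(u/\delta,z/\sigma)$.

The Hessian of $G_0$ is diagonal with entries in $[0,1]$. Its first $d$ entries equal $1$ when $\|u\|_\infty\le2W$, and its last equals $1$ when $|z|<\sigma$. The second derivatives of $\sum_j\varepsilon_jF_j$ are bounded by $C$. They vanish when $\|u\|_\infty>2W$, and those involving $z$ also vanish when $|z|>\sigma$.

For a small absolute constant $c_1$, the Hessian of $G_\varepsilon$ is therefore positive semidefinite off the hyperplanes $|z|=\sigma$. Since $G_\varepsilon$ is continuously differentiable, it is convex.

As a function of $p$, its gradient is bounded by $C\Lambda$ and is Lipschitz with constant $C/\delta^2=C\Lambda/W$. Lemma 4 gives
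$$\mathcal E_\tau(G_\varepsilon)\le C\Lambda W^{-\alpha}X\le C\Lambda\rho^{-\alpha}X$$
for every sequence and every $\varepsilon$. Maximize over $\varepsilon$ for each sequence, then average:
$$\mathbb E\,\mathcal E_\tau(G_0)+c_1\sum_j\mathbb E|\mathcal E_\tau(F_j)|\le C\Lambda\rho^{-\alpha}X.$$
By Lemmas 6 and 7, $C\rho^{-\alpha}X\ge(c-C\kappa)r$. Fixing $\kappa$ small enough gives $X\ge cT(r/T)^{1+\alpha}$. The two values of $r$ give the two bounds. ∎

## 5 Analysis of the fluctuation term

A cell visited $N$ times should contribute a fluctuation of order $\sqrt N/\delta$. We therefore want the path to spread over many cells. Let
$$V_t=\#\big\{t'\in[t,T]:\|u(\bar p_{t'-1})-u(\bar p_{t-1})\|_\infty\le\delta\big\}.$$

**Lemma 8.** *In a good round, $\mathbb E_{t-1}V_t\le Cn$.*

*Proof.* Let $v=u(\bar p_{t-1})$ and $h=\delta T$. Round $t+k$ is counted only if
$$\|S_{t-1+k}-S_{t-1}-kv\|_\infty\le h.$$
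By Stirling's formula, the $k$-step increment takes any given value in $\mathbb Z^d$ with probability at most $Ck^{-d/2}$.

If $d=3$, then $h=1$ and $\mathbb E_{t-1}V_t\le1+C\sum_kk^{-3/2}\le C$.

If $d=1$, then $n=h\sqrt T$ and $c/\sqrt T\le|v|\le C/\sqrt T$. We must bound the sum of $k^{-1/2}$ over integer pairs $(k,l)$ with $1\le k\le T$ and $\big|k|v|-l\big|\le h$. For $h\ge1/2$, it is at most $(2h+1)\cdot2\sqrt T\le8n$.

For $h<1/2$, we have $0\le l\le|v|T+1$. Each $l$ admits at most $1+2h/|v|\le Cn$ values of $k$, and these satisfy $k\ge l/(2|v|)$. So the sum is at most
$$Cn\Big(1+\sum_{1\le l\le|v|T+1}\sqrt{2|v|/l}\Big)\le Cn.\qquad∎$$

We also use Burkholder's weak-type inequality (Burkholder, 1973). If $M$ is a martingale started at zero and $Q=\sum_{t\le T}(M_t-M_{t-1})^2$, then $s\Pr[\sqrt Q>s]\le3\,\mathbb E|M_T|$ for all $s>0$. Integrating over $s\le\lambda$ gives
$$\mathbb E\min\{Q,\lambda^2\}\le6\lambda\,\mathbb E|M_T|.\tag{3}$$

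*Proof of Lemma 7.* Regard $F_j$ as a function of $(u,z)$. Let $M_{j,t}$ be the martingale part of $\mathcal E_{t\wedge\tau}(F_j)$. Write $\Delta_{j,t}$ for its increments and $Q_j=\sum_t\Delta_{j,t}^2$.

**Step 1: The drift is small.** For every $p$,
$$\mathbb E_{t-1}\ell_{F_j}(p,y_t)=-F_j(p)+\langle\partial_uF_j(p),u(p)\rangle+\partial_zF_j(p)\big(z(p)-\mathbb E_{t-1}z(y_t)\big).$$
This is nonzero for at most one $j$. Its absolute value is at most $C(W/\delta+\mu/\sigma)$, since $\partial_zF_j$ vanishes for $|z|>\sigma$ and $W/\delta\ge1$. By (2),
$$\sum_j|\mathcal E_\tau(F_j)|\ge\sum_j|M_{j,T}|-C\kappa\Lambda r.\tag{4}$$

**Step 2: Deviations create variance.** Let $(A_{j,t},B_{j,t})=\mathbb E_P\nabla F_j(P_t)-\nabla F_j(\bar p_{t-1})$, with gradients taken in $(u,z)$. For $t\le\tau$,
$$\Delta_{j,t}=-\langle A_{j,t},u(y_t)\rangle-B_{j,t}\big(z(y_t)-\mathbb E_{t-1}z(y_t)\big).$$
Thus $|\Delta_{j,t}|\le C_1/\delta$ for an absolute constant $C_1$. The $d+2$ possible values of $(u(y_t),z(y_t))$ are affinely independent, and each has conditional probability at least $1/16$. Hence $\mathbb E_{t-1}\Delta_{j,t}^2\ge c\|A_{j,t}\|_2^2$.

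For a good round $t$, let $j(t)$ be the cell containing $u(\bar p_{t-1})$. Choose $(\varsigma,\omega)$ uniformly at random. With probability $\operatorname{vol}(J)/2$, we have both $\varsigma Z_{t-1}>0$ and $u(\bar p_{t-1})/\delta-j(t)-\omega\in J$. In that case
$$\partial_{u_1}F_{j(t)}(\bar p_{t-1})=\frac1\delta,\qquad\mathbb E_P\,\partial_{u_1}F_{j(t)}(P_t)\le\frac{1-\pi_t}\delta,$$
because $\phi$ vanishes whenever the forecast disagrees with the leader in sign. So $\|A_{j(t),t}\|_2\ge\pi_t/\delta$.

Lemma 5 and Cauchy–Schwarz give $\mathbb E\sum_{t\text{ good}}\pi_t^2\ge T/16$. We can therefore fix $(\varsigma,\omega)$ so that
$$\mathbb E\sum_{t\text{ good}}\Delta_{j(t),t}^2\ge cT/\delta^2.\tag{5}$$

**Step 3: The variance is spread out.** Discard the good rounds with $V_t>C_2n$. By Lemma 8 and Markov's inequality, their expected number is at most $CT/C_2$. For a large absolute constant $C_2$, the remaining rounds still satisfy (5) with half the constant.

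A cell contains at most $C_2n$ remaining rounds, since all of them are counted by $V_t$ for the earliest one. With $\lambda=C_1\sqrt{C_2n}/\delta$, it follows that
$$\sum_j\mathbb E\min\{Q_j,\lambda^2\}\ge cT/\delta^2.$$
By (3) and (2), $\sum_j\mathbb E|M_{j,T}|\ge cT/(\delta\sqrt n)\ge c\Lambda r$. Combine this with (4). ∎

## 6 Discussion and future work

**Three outcomes.** For $K=3$, Theorem 2 is tight up to logarithms when $R=\tilde O(\sqrt T)$. When $R$ is nearly linear, we only know that the best excess on $\mathcal L$ lies between $T^{1/6}$ and $T^{1/2}$. Whether allowing more regret helps at all in this case is open.

**Lipschitz losses.** For $K\ge3$, polylogarithmic excess on $\mathcal H_\alpha$ is compatible with $\tilde O(\sqrt T)$ regret exactly when $\alpha\ge1$. At $\alpha=1$, we do not know whether $O(\log T)$ can be reduced to a constant.

## Appendix A Omitted proofs from Section 4

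*Proof of Lemma 5.* Let $\nu=1/(d+1)\ge1/4$. We first count the rounds that are not good. Since $w$ is an integer,
$$\mathbb E_{t-1}\big[\Psi_w(Z_t)-\Psi_w(Z_{t-1})\big]\ge\nu\big(\tfrac12\mathbf 1\{|Z_{t-1}|<w\}-\mu w\big).$$
The drift of $Z_t$ points toward zero, so $\mathbb EZ_T^2\le T$ and $\mathbb E\Psi_w(Z_T)\le w\sqrt T$. The expected number of rounds with $|Z_{t-1}|<w$ is therefore at most
$$8w\sqrt T+2\mu wT\le40wR\le T/50.$$

Doob's inequality gives $\Pr[\tau<T]\le3/400$. The first coordinate of $S_t$ is a simple random walk, whose point probabilities are at most $t^{-1/2}$. So for $t-1\ge T/100$, the condition on $S_{t-1,1}$ fails with probability at most $1/50+10/\sqrt T$. Including the early rounds, at most $T/8$ rounds fail to be good in expectation.

The forecaster's conditional expected loss under $\ell^\circ$ is $\nu\mu\operatorname{sgn}(Z_{t-1})\,\mathbb E_P\operatorname{sgn}z(P_t)$. This is at least $\nu\mu(1-2\pi_t)$ in good rounds and at least $-\nu\mu$ in the others. The best fixed prediction has total loss at most zero, so
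$$R\ge\nu\mu\Big(\tfrac34T-2\,\mathbb E\sum_{t\text{ good}}\pi_t\Big).$$
Now use $\nu\mu\ge4R/T$. ∎

*Proof of Lemma 6.* Fix $i$ and $|a|\le3W\le1/2$. By Lemma 4,
$$Y:=2\rho^{-\alpha}X-\mathcal E_\tau(g_{i,a})\ge0$$
on every sequence. Define a law $\mathbb P'$ by $d\mathbb P'/d\mathbb P=\prod_{t\le T}(1+a\,u_i(y_t))$. Under $\mathbb P'$, the conditional mean of $u_i(y_t)$ is $a$. With $x=u_i(p)-a$, every prediction $p$ then has conditional expected loss
$$\mathbb E'_{t-1}\ell_{g_{i,a}}(p,y_t)=\frac{x\Psi_\rho'(x)-\Psi_\rho(x)}{2\rho}\in[0,\rho/4].$$
Hence $\mathbb E'Y\le2\rho^{-\alpha}X+\rho T/4$.

The variable $Y$ depends only on the history up to $\tau$. On that history, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\frac{d\mathbb P}{d\mathbb P'}\le\exp\big(|a|\,\|S_\tau\|_2+a^2T\big)\le C.$$
Because $Y\ge0$, we conclude that
$$\mathbb E\,\mathcal E_\tau(g_{i,a})\ge-\mathbb EY\ge-C\,\mathbb E'Y\ge-C(\rho^{-\alpha}X+\kappa r).$$
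Integrating over $a$ and summing over $i$ bounds the first part of $G_0$ as required.

For the part $\Psi_1(z/\sigma)$, the conditional expected loss of any prediction has absolute value at most $1/2+\mu/\sigma$ under $\mathbb P$. Its expected excess is at least $-T(1+2\mu/\sigma)$, which is at least $-C\kappa\Lambda r$ by (2). ∎

## Appendix B Binary outcomes (Proof of Theorem 3(a))

In one dimension, an oscillation that hurts one user can be exploited on behalf of all nearby users. The forecaster below collects these gains before it raises its stake against the leader.

Identify forecasts with $[0,1]$ and outcomes with $\{0,1\}$. Write $x_t=\bar p_{t-1}$, so that $x_{t+1}-x_t=(y_t-x_t)/t$. Let $\mathcal Q$ be the set of fractions in $[0,1]$ with denominator at most $T$. It has at most $T^2$ elements, and it contains every $x_t$ and all our forecasts. For $b\in\mathcal Q\setminus\{0\}$, let $b^-$ be its predecessor. Let $s_b(p)=1$ if $p\ge b$, and $s_b(p)=-1$ otherwise.

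**Reduction to thresholds.** We use a finite form of the V-shaped decomposition of Kleinberg et al. (2023). By properness, the affine function $q\mapsto\mathbb E_{y\sim q}[\ell(b,y)-\ell(b^-,y)]$ is nonnegative at $b^-$ and nonpositive at $b$. It therefore equals $\lambda_b(v_b-q)$ for some $\lambda_b\ge0$ and $v_b\in[b^-,b]$. Telescoping gives $\sum_b\lambda_b\le4$.

On $\mathcal Q$, the loss $\ell$ is thus a function of $y$ plus a nonnegative combination, of total weight at most 2, of the *threshold losses*
$$-s_b(p)(y-v),\qquad v\in[b^-,b].$$

**The forecaster.** Let $L=\lceil\log_2T\rceil+9$. For $m=1,2,4,\dots$, epoch $m$ consists of the rounds with $m^2\le t<4m^2$. The values of $m$ that occur sum to at most $2\sqrt T$.

In epoch $m$, *window* $j\in\{0,\dots,m\}$ has weight $\chi_j(x)=(1-|mx-j|)_+$. These weights sum to one. Each window maintains the following quantities. We suppress $j$, and all sums restart with the epoch.
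$$g_t(b)=-\chi_j(x_t)s_b(x_t)(y_t-x_t),\qquad\omega_t(b)\propto\exp\Big(\frac1m\sum_{t'<t}g_{t'}(b)\Big),$$
$$\theta_t=-\sum_b\omega_t(b)s_b(x_t),\qquad q_t=\sum_b\omega_t(b)g_t(b)=\chi_j(x_t)\theta_t(y_t-x_t).$$
Let $Q_t^*\ge0$ be the largest partial sum of the $q$'s before round $t$, including the empty sum. The window's *stake* is $H_t=\min\{1,2^{\lfloor Q_t^*/(100m)\rfloor-L}\}$.

> **Algorithm 1.** In round $t$, draw window $j$ with probability $\chi_j(x_t)$. With probability $1-H_t$, predict $x_t$. Otherwise predict $(j\pm1)/m$, clipped to $[0,1]$, with probabilities $(1\pm\theta_t)/2$.

**Lemma 9.** *For every window, every $b$, and every interval $I$ of rounds in epoch $m$,*
$$\sum_Ig_t(b)\ge-10m,\qquad\sum_Iq_t\ge-12m.$$
*If $I$ starts at the beginning of the epoch, then also $\sum_Ig_t(b)\le\sum_Iq_t+2m(1+\ln T)$.*

*Proof.* Let $F(x)=\int_0^x\chi_js_b$. Then $|F|\le1/m$. The function $\chi_j(x)s_b(x)+mx$ is nondecreasing, so it is a subgradient of the convex function $F(x)+mx^2/2$. This gives
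$$-g_t(b)\le t\big(F(x_{t+1})-F(x_t)\big)+m/(2t).$$
Summation by parts bounds the sum of the first terms by $2(\max I)/m\le8m$. The second terms sum to at most $3m/2$. This proves the first claim.

Let $\Phi_t=m\ln\sum_b\exp\big(\frac1m\sum_{t'\le t}g_{t'}(b)\big)$. Hoeffding's lemma gives $\Phi_t-\Phi_{t-1}\le q_t+1/(2m)$. By the first claim, $\Phi$ decreases by at most $10m$ over $I$, which proves the second. The third holds because $\Phi$ starts at most at $2m\ln T$ and dominates each $\sum_{t'\le t}g_{t'}(b)$. ∎

Fix a threshold loss $(b,v)$ and an epoch. Choose $i$ with $i/m<b\le(i+1)/m$, so that $v\in[i/m,(i+1)/m]$. Call windows $i$ and $i+1$ *active*.

If an inactive window $j$ is drawn, then $s_b(P_t)=s_b(x_t)=s_b(j/m)$. If an active window is drawn, then $|x_t-v|\le2/m$, and $s_b(P_t)$ has mean $(1-H_t)s_b(x_t)+H_t\theta_t$.

**Excess.** An active window contributes $-\sum_tH_t\gamma_t$, where
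$$\gamma_t=\chi_j(x_t)\big(\theta_t-s_b(x_t)\big)(y_t-v)\ge q_t+g_t(b)-4/m.$$
By Lemma 9, $\sum_I\gamma_t\ge\sum_Iq_t-22m\ge-34m$ for every interval $I$.

Divide the epoch into phases of constant stake. Since $|q_t|\le1$, the stake doubles from one phase to the next. Every phase except the last has $\sum q_t\ge99m$, and hence $\sum\gamma_t\ge77m$.

If there are at least two phases, then $\sum_tH_t\gamma_t\ge0$, because $77\ge2\cdot34$. If there is one, then $\sum_tH_t\gamma_t\ge-34m2^{-L}$. Summing over the two active windows, the epochs and the thresholds gives
$$\mathrm{Exc}_\ell\le272\sqrt T\,2^{-L}\le1.$$

**Regret.** An active window contributes at most $(1-H_t)g_t(b)-H_tq_t+2/m$ to the expected loss in round $t$.

For $\lambda\in(0,1)$, the rounds with $H_t\le\lambda$ form an initial interval $I$ of the epoch, and $\sum_Iq_t\le100Lm+1$. By Lemma 9,
$$\sum_{t\in I}g_t(b)-\sum_{t\notin I}q_t\le Cm\log T,$$
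where the second sum runs over the rest of the epoch. Integrating over $\lambda$ bounds the window's total contribution by $Cm\log T$.

The inactive windows contribute $-h(x_t)(y_t-v)$, where $h=\sum_{j\text{ inactive}}s_b(j/m)\chi_j$. On $[0,1]$, this function is nondecreasing and $m$-Lipschitz. It vanishes at $v$ and equals $\operatorname{sgn}(x-v)$ when $|x-v|\ge2/m$. So $\Gamma(x)=\int_v^xh$ satisfies
$$|x-v|-2/m\le\Gamma(x)\le h(x)(x-v)\le|x-v|.$$
By smoothness of $\Gamma$ and the middle inequality,
$$t\,\Gamma(x_{t+1})-(t-1)\Gamma(x_t)\le h(x_t)(y_t-v)+m/(2t).$$
Over an epoch $[t_1,t_2]$, the inactive windows therefore contribute at most
$$-t_2|x_{t_2+1}-v|+(t_1-1)|x_{t_1}-v|+10m.$$
Across epochs, the first two terms telescope to $-T|\bar p_T-v|$, which is the loss of the best fixed prediction. All remaining terms sum to $O(\sqrt T\log T)$. ∎

## Appendix C Hölder gradients (Proof of Theorem 3(b))

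We use a simplified form of the multiplicative noise of Frongillo et al. (2026a), with a Jensen step as in Dewasurendra (2026).

Let $\sigma=\sqrt{K/T}\le1/2$, and draw $w_1,\dots,w_K$ independently and uniformly from $[1-\sigma,1+\sigma]$. In this appendix, $\mathbb E$ averages over $w$. Let $N_t=\sum_{s\le t}y_s$. With $\odot$ the coordinatewise product, put $q_w(x)=(w\odot x)/\|w\odot x\|_1$ and $q_w(0)=\bar p_0$. The forecaster predicts $P_t=q_w(N_{t-1})$.

Write $y_t=e_{i_t}$, and define
$$D_t(w)=\int_0^1\Big[\ell\big(q_w(N_{t-1}),y_t\big)-\ell\big(q_w(N_{t-1}+\theta y_t),y_t\big)\Big]d\theta.$$
The function $H(x)=\min_p\sum_ix_i\ell(p,e_i)$ is concave and Lipschitz on $\mathbb R_+^K$. By properness, $(\ell(x/\|x\|_1,e_i))_i$ is a supergradient at $x\ne0$. Integrating along the segments from $w\odot N_{t-1}$ to $w\odot N_t$ gives
$$\sum_tw_{i_t}\ell(P_t,y_t)=H(w\odot N_T)+\sum_tw_{i_t}D_t(w).$$
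Taking $w=\mathbf 1$ shows that FTL has regret $\sum_tD_t(\mathbf 1)$. For random $w$, we have $\mathbb Ew=\mathbf 1$ and $\mathbb EH(w\odot N_T)\le H(N_T)$. Hence
$$\mathrm{Reg}_\ell\le\sum_t\mathbb E\Big[(1-w_{i_t})\big(\ell(P_t,y_t)-\ell(\bar p_{t-1},y_t)\big)\Big]+\sum_t\mathbb E\big[w_{i_t}D_t(w)\big].\tag{6}$$

**Bounded losses.** The first sum in (6) is at most $2\sigma T$. Let $k=N_{t-1,i_t}$. For $\theta\in[0,1]$, the laws of $kw_{i_t}$ and $(k+\theta)w_{i_t}$ have total variation distance at most $1/(\sigma(k+1))$. Therefore
$$\mathbb E[w_{i_t}D_t(w)]\le2\sigma+\frac2{\sigma(k+1)}.$$
Summing gives $\mathrm{Reg}_\ell\le4\sigma T+2K(1+\ln T)/\sigma=O(\sqrt{KT}\log T)$.

**Losses in $\mathcal H_{1+\gamma}$, for $0<\gamma\le1$.** We have $\|q_w(x)-q_{\mathbf 1}(x)\|_1\le C\sigma$. So the first sum in (6) is at most $C\sigma^2T=CK$.

For $t\ge2$, put $x=N_{t-1}+\theta y_t$. The curve $\theta\mapsto q_w(x)$ has velocity
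$$\frac{w_{i_t}\,(y_t-q_w(x))}{\|w\odot x\|_1}.$$
This has $\ell_1$ norm at most $C/t$, and it differs from its value at $w=\mathbf 1$ by at most $C\sigma/t$. The gradients of $\ell$ at corresponding points of the two curves differ by at most $C\sigma^\gamma$. Thus
$$|w_{i_t}D_t(w)-D_t(\mathbf 1)|\le C\sigma^\gamma/t.$$
For $t=1$, the left side is at most $C$. Subtracting FTL's regret from (6), and using $T^{-\gamma/2}\ln T\le1/\gamma$, gives
$$\mathrm{Exc}_\ell\le C(K+\sigma^\gamma\ln T)\le CK/\gamma.\qquad∎$$
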